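# Dynamic consensus on arbitrary ordered weighted averages: near-optimal tracking over networks with a bottleneck

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The average, the maximum and the median are ordered weighted averages, that is, convex combinations of the sorted signals. This manuscript studies how accurately $n$ agents can track such a combination, with arbitrary weights $\boldsymbol w$, when each signal moves by at most $\sigma$ per step. Write the objective as a linear combination of means of consecutive order statistics, and let $N_p(\boldsymbol w)$ be the least possible $\ell_p$ quasi-norm of the coefficients. Consider a fixed connected network of diameter $D$, with a common clock and a shortest-path spanning tree. A deterministic protocol with $O(1)$ numbers per message converges linearly to an error $O(\sigma(D+N_{1/2}(\boldsymbol w)))$. A randomized one reaches an expected error $O(\sigma(D+N_{2/3}(\boldsymbol w)))$ for signals independent of its coins. For $\Theta(\log n)$-bit messages and signals of range $\sigma n^2$, both bounds are optimal up to polylogarithmic factors, for every $\boldsymbol w$, on every network with a balanced cut of $O(1)$ edges. The same method tracks every symmetric convex function that is 1-Lipschitz in the maximum norm, with error $O(\sigma(D+\log^3 n))$.

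## I. Introduction

In the *dynamic consensus problem*, each agent of a network observes a moving signal, and all agents must follow a common function of these signals by talking to their neighbors. Protocols are usually designed for one function at a time. Deplano, Bastianello, Franceschelli and Johansson [1] treated the average, the maximum and the median with a single scheme, based on the alternating direction method of multipliers (ADMM). The error bound they state is proportional to the speed $\sigma$ of the signals and grows like $1/(1-\mu)$, where $\mu$ is a linear convergence rate. They leave open the value of $\mu$ and the optimal design for convergence time and tracking error.

Two broader questions lie behind that work. Which functions can be tracked accurately with short messages? Is the best tracking error really governed by the convergence time? We address them for the *ordered weighted averages* [2], also called L-statistics. This family contains the three functions of [1], as well as quantiles, trimmed means and the Gini mean.

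**Main contribution.** For a fixed synchronous network with a spanning tree, we prove the following.

- Every ordered weighted average can be tracked with error $O(\sigma(D+N_{1/2}))$ deterministically, and $O(\sigma(D+N_{2/3}))$ in expectation with randomization. The protocols send $O(1)$ numbers per message, accept unbounded signals and arbitrary initial memories, and do not use $\sigma$ (Theorem 1).
- For each choice of weights, no protocol with $\Theta(\log n)$-bit messages does better by more than a polylogarithmic factor, provided the network has a balanced cut of $O(1)$ edges (Theorem 3 and Corollary 2).
- Every symmetric convex function that is 1-Lipschitz in the maximum norm can be tracked with error $O(\sigma(D+\log^3 n))$ (Theorem 2).

The second question has a negative answer. On a balanced binary tree, the Gini mean can be tracked with error $O(\sigma\log^2 n)$, although every deterministic protocol with such messages has a convergence time almost linear in $n$ (Section VI).

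**Related literature.**

(Dynamic consensus) - The average is surveyed in [3], the maximum is treated in [4], and the scheme of [1] is extended to open networks in [5]. These protocols need no spanning tree, which is an advantage over ours. They do not cover general weights.

(Static computation) - Consensus on general functions and in-network computation of symmetric functions are studied in [6], [7]. One order statistic can be found by counting over a tree [8], [9]. Quantile summaries [10] approximate all of them in rank, which gives an error that grows with the spread of the signals.

(Distributed monitoring) - The works [11]–[14] minimize the total communication needed to follow counts, ranks or moments of a data stream. Gains from randomization [13] and lower bounds from Hamming distance problems [14] are known in that setting. Here the bandwidth is fixed, all signals move at every step, and the error is measured in value. We are not aware of an earlier characterization of this error in terms of the weights.

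(Tools) - We borrow zooming intervals from quantized control [15], the square-root rule from broadcast scheduling [16], randomized telescoping sums from multilevel Monte Carlo [17], [18], and Haar expansions and Stechkin's inequality from nonlinear approximation [19]. The randomized lower bound rests on a theorem of Chakrabarti and Regev [20].

**Structure of the paper.** Section II collects preliminaries, and Section III states the problem and introduces $N_p$. Section IV constructs the protocols, and Section V proves the lower bounds. Section VI gives examples and comparisons.

## II. Notation and Preliminaries

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $L=\lfloor\log_2n\rfloor+1$, so that $\sum_{j\le n}1/j\le L$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $p\in\{1/2,2/3\}$ and $\|\boldsymbol\lambda\|_p=(\sum|\lambda_j|^p)^{1/p}$. The map $\|\cdot\|_p^p$ is subadditive, and $\|\cdot\|_1\le\|\cdot\|_p$.

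### A. Networks and graphs

The network is a fixed, connected, undirected graph $\mathcal G$ with $n$ nodes and diameter $D$. A *balanced cut of size* $\kappa$ is a partition of the nodes into two sets, each with at least $n/4$ nodes, joined by $\kappa$ edges. For example, every tree with degrees at most three has a balanced cut of size one.

### B. Order statistics and blocks

The entries of $\boldsymbol u\in\mathbb R^n$ in nondecreasing order are $u_{(1)},\dots,u_{(n)}$. They satisfy

$$|u_{(j)}-v_{(j)}|\le\|\boldsymbol u-\boldsymbol v\|_\infty.\tag{1}$$

A *block* $J\subseteq[n]$ is a nonempty set of consecutive ranks. Its indicator vector is $\mathbf 1_J$, and its *block mean* is

$$A_J(\boldsymbol u)=\frac1{|J|}\sum_{j\in J}u_{(j)}.$$

A block is *dyadic* if it equals $\{a2^j+1,\dots,(a+1)2^j\}$ for integers $a,j\ge0$. For $r\le n$, the binary expansion of $r$ partitions $[r]$ into at most $L$ dyadic blocks of distinct sizes.

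### C. Two-party communication

Two players, Alice and Bob, hold $\alpha,\beta\in\{0,1\}^m$, respectively. Let $d_H(\alpha,\beta)$ be the Hamming distance.

**Lemma 1 (Known bounds):** *There is $c_1>0$ with the following property. If $m$ is sufficiently large and the players exchange a fixed number of bits, at most $c_1m$, then Alice cannot estimate $d_H(\alpha,\beta)$ on all inputs*

*i) deterministically, with error at most $m/10$;*

*ii) using shared random coins, with expected error at most $\sqrt m/10$.*

*Proof:* i) A greedy choice gives at least $2^{m/6}$ words at pairwise distance at least $m/4$. If $c_1<1/6$, two of these words $\alpha\ne\alpha'$ produce the same transcript on $(\alpha,\alpha)$ and $(\alpha',\alpha')$. Alice then gives the same answer on $(\alpha,\alpha)$ and $(\alpha,\alpha')$, so she errs by at least $m/8$ on one of them.

ii) By [20, Theorems 2.6 and 2.7], distinguishing $d_H\le m/2-\sqrt m$ from $d_H>m/2+\sqrt m$ with success probability $2/3$ requires $\Omega(m)$ bits, even with shared coins. By Markov's inequality, the estimate in ii) would solve this problem with one additional bit. ■

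## III. Problem statement

At each time $k\ge0$, agent $i$ reads a signal $u_i(k)\in\mathbb R$ and the messages sent to it at time $k-1$. It then outputs $x_i(k)$ and sends one message to each neighbor.

**Assumption 1:** *There is $\sigma\ge0$ such that $\|\boldsymbol u(k+1)-\boldsymbol u(k)\|_\infty\le\sigma$ for all $k$. For randomized protocols, the signals and the initial memories do not depend on the coins.*

Given weights $\boldsymbol w\ge\mathbf 0$ with $\sum_jw_j=1$, the *ordered weighted average* is

$$\mathrm{owa}_{\boldsymbol w}(\boldsymbol u)=\sum_{j=1}^nw_ju_{(j)}.$$

The tracking error for an objective $\mathrm{obj}$ is $e(k)=\max_i|x_i(k)-\mathrm{obj}(\boldsymbol u(k))|$.

A single real number can encode arbitrarily much information, so optimality is defined in terms of bits. Let $\sigma>0$ and let every message consist of $B$ bits. Define

$$E_{\rm det}=\inf_{\text{protocols}}\ \sup_{\boldsymbol u(\cdot)}\ \limsup_{k\to\infty}e(k),$$

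where the protocols are deterministic and the signals satisfy Assumption 1 with values in $[0,\sigma n^2]$. Define $E_{\rm ran}$ in the same way, with shared coins allowed and $\mathbb E\,e(k)$ in place of $e(k)$. The competing protocols may know $\mathcal G$, $\mathrm{obj}$, $\sigma$ and $k$, choose their initial state, and use unlimited memory and computation.

### A. Description by block means

A *representation* of $\boldsymbol w$ is a real vector $\boldsymbol\lambda$, indexed by blocks, such that $\boldsymbol w=\sum_J\lambda_J\mathbf 1_J/|J|$. It gives $\mathrm{owa}_{\boldsymbol w}=\sum_J\lambda_JA_J$.

**Definition 1:** *$N_p(\boldsymbol w)$ is the minimum of $\|\boldsymbol\lambda\|_p$ over all representations of $\boldsymbol w$.*

Since $\sum_J\lambda_J=1$, we have $N_p\ge1$. Equality holds for the average, the maximum and the median, each of which is a single block mean.

Write $w(J)=\sum_{j\in J}w_j$. For a dyadic block $I$ with $|I|\ge2$, lower half $I^-$ and upper half $I^+$, define the Haar coefficient

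$$g_I=w(I^+)-w(I^-).$$

Let $\gamma_{j,m}$ be the $m$-th largest value of $|g_I|$ among dyadic blocks of size $2^j$, and set

$$\Gamma_p=\max_{j,m}\,m^{1/p}\gamma_{j,m}.$$

**Proposition 1:** *For every weight vector $\boldsymbol w$:*

*i) There is a representation with at most $2n$ nonzero terms, $\|\boldsymbol\lambda\|_1\le3$ and $\|\boldsymbol\lambda\|_p\le CN_p(\boldsymbol w)$.*

*ii) If $\mathcal P$ is the partition of $[n]$ given by the binary expansion of $n$, then*

$$\frac1{2L}\sum_I|g_I|^p\le N_p(\boldsymbol w)^p\le\sum_{P\in\mathcal P}w(P)^p+2\sum_I|g_I|^p.\tag{2}$$

*iii) $N_p(\boldsymbol w)\le9L^{2/p}\max\{1,\Gamma_p\}$.*

*Proof:* i) Write $N=N_p(\boldsymbol w)$ and take an optimal representation with the fewest terms. Its indicator vectors are linearly independent. Otherwise we could move $\boldsymbol\lambda$ along a dependency and, by concavity, cancel a coefficient without increasing $\sum|\lambda_J|^p$. So it has at most $n$ terms.

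Let $q=\lceil N^{p/(1-p)}\rceil$. Call the $q$ terms of largest modulus (or all terms, if there are fewer) the head, and the rest the tail. Each tail coefficient has modulus at most $Nq^{-1/p}$. The tail coefficients therefore have $\ell_1$ norm at most

$$(Nq^{-1/p})^{1-p}N^p=Nq^{1-1/p}\le1.$$

Hence the head sums to a vector of $\ell_1$ norm at most $2$. This vector is constant on each block of a partition of $[n]$ into at most $\min\{2q+1,n\}$ blocks. Rewrite it on these blocks. The new coefficients have $\ell_1$ norm at most $2$ and, by Hölder's inequality, $\ell_p$ quasi-norm at most $2(2q+1)^{1/p-1}\le CN$. Adding back the tail proves i).

ii) The Haar expansion within each $P\in\mathcal P$ reads

$$\boldsymbol w=\sum_{P\in\mathcal P}w(P)\frac{\mathbf 1_P}{|P|}+\sum_I\frac{g_I}2\left(\frac{\mathbf 1_{I^+}}{|I^+|}-\frac{\mathbf 1_{I^-}}{|I^-|}\right),$$

which gives the upper bound. A vector $\mathbf 1_J/|J|$ has at most two nonzero Haar coefficients of each size, and their moduli are at most one. Subadditivity gives the lower bound.

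iii) Since $\gamma_{j,m}^p\le\Gamma_p^p/m$, we have $\sum_I|g_I|^p\le L^2\Gamma_p^p$. Eq. (2) then gives $N^p\le L+2L^2\Gamma_p^p$, and the claim follows. ■

## IV. Multirate protocols for dynamic consensus

The protocols refresh different block means at different rates, so that terms with small coefficients use little bandwidth.

**Assumption 2:** *The agents know the time $k$ and the diameter $D$. A rooted shortest-path spanning tree is given, and each agent knows its parent, children and depth. The root knows $n$ and the objective.*

All other stored values may be arbitrary at time $0$. Let $R=\max_iu_i(0)-\min_iu_i(0)$, and fix an integer bandwidth parameter $b\ge1$.

A *query* asks for the sum or the maximum of one locally computable number per agent. If the root launches it at time $k$, an agent at depth $d$ receives and forwards it at time $k+d$. That agent sends the result for its subtree to its parent at time $k+2D-d$, and the root has the answer at time $k+2D$. Each query below is described by $O(1)$ numbers. Launching at most $b$ queries per step therefore needs $O(b)$ numbers per message.

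For $s\ge0$ define the *period* $T_s=2^{s+4}D$. The $h$-th *epoch* of level $s$ is the time interval $[hT_s,(h+1)T_s)$. At its start, every agent stores its current signal, and it also keeps the value stored one epoch earlier.

A *job* $(J,s)$ estimates $A_J$ once per epoch of level $s$. It uses three successive batches of at most $12$ queries, each of which may depend on the answers to the previous batches. The *load* of a set of jobs is the sum of $1/T_s$ over its members.

**Lemma 2 (Schedule):** *A set of jobs with load at most $b/96$ can be executed with at most $b$ queries per step, so that every job completes its three batches within every epoch of its level.*

*Proof:* There are $b$ slots per step. Let $m_s$ be the number of jobs of level $s$. In increasing order of $s$, reserve for level $s$ a set of slots that is periodic with period $T_s/8$ and has $12m_s$ slots per period. The earlier reservations also repeat with period $T_s/8$, and there is enough room because

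$$\sum_{s'\le s}12m_{s'}\frac{T_s}{T_{s'}}\le\frac{bT_s}8.$$

Launch the three batches in the first, third and fifth eighths of the epoch. Since $T_s/8\ge2D$, each batch is answered by the end of the following eighth. ■

**Lemma 3 (Block mean):** *Under Assumptions 1 and 2, the job $(J,s)$ can be implemented so that the root holds an estimate $\hat A_{J,s}(k)$ with*

$$|\hat A_{J,s}(k)-A_J(\boldsymbol u(k))|\le4\sigma T_s+4R\,2^{-k/T_s},\qquad k\ge T_s.\tag{3}$$

*This estimate does not depend on which other jobs are executed.*

*Proof:* Let $J=\{r,\dots,r'\}$ and $T=T_s$. The root keeps one interval for rank $r$ and one for rank $r'$. Consider epoch $h$, and let $\boldsymbol v=\boldsymbol u(hT)$.

*First batch.* The root obtains $\min_iv_i$, $\max_iv_i$ and the largest absolute difference $\delta$ between an agent's two stored values. For $h\ge1$ we have $\delta=\|\boldsymbol v-\boldsymbol u((h-1)T)\|_\infty\le\sigma T$.

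*Second batch.* Let $[a,a']$ be the old interval for rank $r$. For each of the three points

$$\theta\in\{a-\delta,\ (a+a')/2,\ a'+\delta\},$$

the root counts the agents with $v_i<\theta$ and those with $v_i\le\theta$. These counts determine whether $\theta\le v_{(r)}$ and whether $\theta\ge v_{(r)}$. Among these three points, $\min_iv_i$ and $\max_iv_i$, the root selects the largest point not above $v_{(r)}$ and the smallest point not below it. They form the new interval. Rank $r'$ is treated in the same way.

The new interval always contains $v_{(r)}$ and lies in $[\min_iv_i,\max_iv_i]$. Its width $W_h$ thus satisfies $W_0\le R$, whatever the initial memory. For $h\ge1$, eq. (1) gives $v_{(r)}\in[a-\delta,a'+\delta]$. Hence

$$W_h\le W_{h-1}/2+\sigma T,\qquad\text{so that}\qquad W_h\le R2^{-h}+2\sigma T.\tag{4}$$

*Third batch.* Now let $[a,a']$ and $[z,z']$ be the new intervals for $r$ and $r'$. Put $\theta=a'$ and $\theta'=\max\{a',z\}$, and let $\phi$ be the projection onto $[\theta,\theta']$. We have $\phi(v_{(j)})=\theta$ for $j<r$, and $\phi(v_{(j)})=\theta'$ for $j>r'$. One sum query therefore yields

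$$\frac1{|J|}\Big(\sum_{i=1}^n\phi(v_i)-(r-1)\theta-(n-r')\theta'\Big)=\frac1{|J|}\sum_{j\in J}\phi(v_{(j)}).\tag{5}$$

For $j\in J$ we have $a\le v_{(j)}\le z'$, so $|\phi(v_{(j)})-v_{(j)}|\le\max\{a'-a,z'-z\}$. Thus the value in eq. (5) is within $R2^{-h}+2\sigma T$ of $A_J(\boldsymbol v)$.

The root uses this value as $\hat A_{J,s}(k)$ throughout epoch $h+1$. During that epoch $|A_J(\boldsymbol u(k))-A_J(\boldsymbol v)|\le2\sigma T$ and $h\ge k/T-2$, which gives eq. (3). The answers to the queries and the times at which estimates are adopted do not depend on the schedule, which proves the last assertion. ■

We can now state the upper bounds.

**Theorem 1:** *Let Assumptions 1 and 2 hold, let $\mathrm{obj}=\mathrm{owa}_{\boldsymbol w}$, and let $b\ge1$. There are a deterministic and a randomized protocol, with $O(b)$ real numbers per message and independent of $\sigma$, that respectively satisfy*

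$$e(k)\le C\sigma\Big(D+\frac{N_{1/2}(\boldsymbol w)}b\Big)+CR\,2^{-k/\tau},\tag{6}$$

$$\big(\mathbb E\,e(k)^2\big)^{1/2}\le C\sigma\Big(D+\frac{N_{2/3}(\boldsymbol w)}b\Big)+CnR\,2^{-k/\tau},\tag{7}$$

*for every initial memory and all $k\ge2\tau$. Here $\tau\le Cn$ is the longest period of the protocol. In particular, for constant signals both errors converge R-linearly to zero.*

**Theorem 2:** *Let Assumptions 1 and 2 hold. Let $\mathrm{obj}:\mathbb R^n\to\mathbb R$ be convex, invariant under permutations, and 1-Lipschitz for $\|\cdot\|_\infty$. There is a deterministic protocol, with $O(b)$ real numbers per message and independent of $\sigma$, such that*

$$e(k)\le C\sigma\Big(D+\frac{L^3}b\Big)+CR\,2^{-k/\tau}$$

*for every initial memory and all $k\ge2\tau$, where $\tau\le CnL^2$.*

**Corollary 1:** *There is an absolute constant $C_0$ such that, on every connected network and for every $B\ge C_0L$, the objective $\mathrm{owa}_{\boldsymbol w}$ satisfies*

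$$E_{\rm det}\le C\sigma\Big(D+\frac{LN_{1/2}(\boldsymbol w)}B\Big),\qquad E_{\rm ran}\le C\sigma\Big(D+\frac{LN_{2/3}(\boldsymbol w)}B\Big).$$

*The objectives of Theorem 2 satisfy $E_{\rm det}\le C\sigma(D+L^4/B)$.*

In all the protocols, the root computes an estimate $y(k)$ and sends it down the tree, and every agent outputs $x_i(k)=y(k-D)$. This delay adds at most $\sigma D$ to the error and at most doubles the transient term. It is therefore enough to bound $|y(k)-\mathrm{obj}(\boldsymbol u(k))|$ for $k\ge\tau$. We write $\rho=4R\,2^{-k/\tau}$.

*Proof of Theorem 1:* Take $p=1/2$ in the deterministic case and $p=2/3$ in the randomized case. Let $\boldsymbol\lambda$ be given by Proposition 1 i), let $m\le2n$ be its number of nonzero terms, and put $Z=\sum_J|\lambda_J|^p$. For each nonzero term, let $s_J$ be the smallest level such that

$$T_{s_J}\ge t_J:=\frac{2304}b\min\{m,\ Z|\lambda_J|^{-p}\}.$$

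Either $s_J=0$ or $T_{s_J}\le2t_J$. Hence $\tau\le C(D+m/b)\le Cn$. Moreover,

$$\sum_J\frac1{T_{s_J}}\le\frac b{2304}\sum_J\Big(\frac1m+\frac{|\lambda_J|^p}Z\Big)=\frac b{1152}.\tag{8}$$

The theorem follows from two claims:

a) The jobs $(J,s_J)$ suffice for eq. (6);

b) These jobs, together with a random sample of faster ones, suffice for eq. (7).

*Proof of claim a):* By eq. (8) and Lemma 2, the jobs can be executed. Set $y=\sum_J\lambda_J\hat A_{J,s_J}$. By Lemma 3,

$$|y-\mathrm{obj}(\boldsymbol u(k))|\le\sum_J|\lambda_J|\big(4\sigma(T_0+2t_J)+\rho\big)\le12\sigma T_0+C\sigma Z^2/b+3\rho.$$

Since $T_0=16D$ and $Z^2=\|\boldsymbol\lambda\|_{1/2}\le CN_{1/2}(\boldsymbol w)$, eq. (6) follows.

*Proof of claim b):* For each term $J$ and each $s<s_J$, draw once and for all an independent Bernoulli variable $\xi_{J,s}$ with mean

$$\pi_{J,s}=2^{-3(s_J-s)/2}.$$

Execute all jobs $(J,s_J)$, and also $(J,s)$ and $(J,s+1)$ whenever $\xi_{J,s}=1$. By eq. (8), the expected load is at most

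$$\sum_J\frac1{T_{s_J}}\Big(1+2\sum_{j\ge1}2^{-j/2}\Big)\le\frac{6b}{1152}=\frac b{192}.$$

The load is therefore at most $b/96$ with probability at least $1/2$. The root repeats the whole draw until this event occurs, so that Lemma 2 applies. It then uses

$$y=\sum_J\lambda_J\Big[\hat A_{J,s_J}+\sum_{s<s_J}\frac{\xi_{J,s}}{\pi_{J,s}}\big(\hat A_{J,s}-\hat A_{J,s+1}\big)\Big].\tag{9}$$

Fix the signals, an initial memory for every possible job, and the time $k$. By Lemma 3, the value that $\hat A_{J,s}$ takes if its job is executed is a deterministic number. Thus eq. (9) defines a random variable for the unconditioned draw as well. Conditioning on an event of probability at least $1/2$ at most doubles the mean squared error, so we may analyze the unconditioned draw.

The expectation telescopes to $\mathbb Ey=\sum_J\lambda_J\hat A_{J,0}$. Hence

$$|\mathbb Ey-\mathrm{obj}(\boldsymbol u(k))|\le12\sigma T_0+3\rho.$$

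For the variance,

$$\begin{aligned}
\operatorname{Var}y&\overset{(i)}\le\sum_J\lambda_J^2\sum_{s<s_J}\frac{(12\sigma T_s+2\rho)^2}{\pi_{J,s}}\\
&\overset{(ii)}\le C\sum_{J:\,s_J\ge1}\lambda_J^2\big(\sigma^2T_{s_J}^2+\rho^22^{3s_J/2}\big)\\
&\overset{(iii)}\le C\sigma^2Z^3/b^2+Cn^{3/2}\rho^2,
\end{aligned}$$

where $(i)$ uses independence and eq. (3); $(ii)$ sums two geometric series, using $T_s^2/\pi_{J,s}=T_{s_J}^22^{-(s_J-s)/2}$; and $(iii)$ uses $T_{s_J}\le2t_J$, $2^{s_J}\le Cn$ and $\|\boldsymbol\lambda\|_1\le3$. Finally, $Z^{3/2}=\|\boldsymbol\lambda\|_{2/3}\le CN_{2/3}(\boldsymbol w)$, which gives eq. (7). ■

*Proof of Theorem 2:* Let $\mathcal J$ consist of all prefixes $\{1,\dots,r\}$ and all suffixes $\{r,\dots,n\}$. A standard majorization argument (see [21]) gives

$$|\mathrm{obj}(\boldsymbol u)-\mathrm{obj}(\boldsymbol v)|\le\max_{J\in\mathcal J}|A_J(\boldsymbol u)-A_J(\boldsymbol v)|.\tag{10}$$

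Indeed, let $\boldsymbol\zeta$ be a subgradient at $\boldsymbol u$, so that $\|\boldsymbol\zeta\|_1\le1$. By symmetry, we may order the entries of $\boldsymbol v$ like those of $\boldsymbol\zeta$. The subgradient and rearrangement inequalities then give

$$\mathrm{obj}(\boldsymbol u)-\mathrm{obj}(\boldsymbol v)\le\boldsymbol\zeta^\top(\boldsymbol u-\boldsymbol v)\le\sum_j\zeta_{(j)}(u_{(j)}-v_{(j)}).$$

The positive part of $(\zeta_{(j)})_j$ is nondecreasing, so it is a nonnegative combination of vectors $\mathbf 1_J/|J|$ with $J$ a suffix. The negative part is such a combination with $J$ a prefix. The coefficients of the two combinations sum to $\|\boldsymbol\zeta\|_1\le1$. Exchanging $\boldsymbol u$ and $\boldsymbol v$ completes the proof of eq. (10).

Execute one job for each dyadic block $I$, with the smallest period that is at least

$$t_I=\frac{192L^2}b\cdot\frac{\max I}{|I|}.$$

Give the same period to the mirror image of $I$ under $j\mapsto n+1-j$. For each block size, the sum of $|I|/\max I$ is a harmonic sum bounded by $L$. The load is therefore at most $2L^2b/(192L^2)=b/96$, and $\tau\le CnL^2$.

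Partition the prefix $[r]$ into at most $L$ dyadic blocks $I$. Then $A_{[r]}=\sum_I(|I|/r)A_I$, and each block has $\max I\le r$. By Lemma 3, the corresponding combination of estimates has error at most

$$\sum_I\frac{|I|}r\big(4\sigma(T_0+2t_I)+\rho\big)\le4\sigma T_0+C\sigma L^3/b+\rho=:\varepsilon.$$

The mirrored jobs give the same bound for suffixes.

By solving a linear program, the root finds a sorted vector $\boldsymbol v$ that minimizes the largest discrepancy between $A_J(\boldsymbol v)$ and the estimate of $A_J$, over $J\in\mathcal J$. The sorted version of $\boldsymbol u(k)$ has discrepancy at most $\varepsilon$, hence so does $\boldsymbol v$. By eq. (10), $y=\mathrm{obj}(\boldsymbol v)$ has error at most $2\varepsilon$. ■

*Proof of Corollary 1:* The protocol may depend on $\mathcal G$, so Assumption 2 can be met. Replace $u_i$ by $\sigma\lfloor u_i/\sigma\rfloor$. This preserves Assumption 1 and changes the objective by at most $\sigma$. Start from zero memories, and round the midpoints in Lemma 3 down to multiples of $\sigma$. This adds at most $\sigma/2$ to the recursion in eq. (4), which affects only the constants.

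All signal values in queries and answers are now integer multiples of $\sigma$, of modulus $O(\sigma n^3)$. Before sending $y$, project $y-\mathrm{obj}(\mathbf 0)$ onto $[-\sigma n^2,\sigma n^2]$ and round it to a multiple of $\sigma$. Every transmitted number then takes $O(L)$ bits, and we can choose $b=\lfloor B/(C_0L)\rfloor$. ■

## V. Lower bounds

In this section $\mathrm{obj}=\mathrm{owa}_{\boldsymbol w}$, and the protocol is arbitrary, with $B$-bit messages. A *history* is a fixed admissible signal sequence up to a time $k_0$. The continuations chosen below depend on the protocol but not on its coins.

**Lemma 4 (Distance):** *On every connected network, $E_{\rm det}\ge E_{\rm ran}\ge\sigma D/8$.*

*Proof:* Take agents $i,i'$ at distance $D$, and let $T=\lceil D/2\rceil$. After a history with $\boldsymbol u(k_0)=\mathbf 0$, consider three continuations of length $T$. In the first, no signal moves. In the second, the signals at distance at least $T$ from $i$ rise at speed $\sigma$. In the third, all signals rise at speed $\sigma$.

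Use the same coins in the three runs. At time $k_0+T$, agent $i$ has the same output in the first two runs. Agent $i'$ has the same output in the last two, since these differ only at distance at least $D-T+1\ge T$ from $i'$. The objective equals $0$ in the first run and $\sigma T$ in the third. The three errors thus satisfy $e_1+2e_2+e_3\ge\sigma T$, and one of them has expectation at least $\sigma T/4$.

Choose that continuation, bring the signals back to $\mathbf 0$, and repeat indefinitely. ■

The next lemma shows that $g_I$ measures how strongly the ranks in $I$ couple the two sides of a cut. We take $p=1/2$ for deterministic protocols and $p=2/3$ for randomized ones.

**Lemma 5 (Bottleneck):** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mathcal G$ have a balanced cut of size $\kappa$. Consider $m$ disjoint dyadic blocks, of total size at most $n/2$, whose Haar coefficients have the same sign and modulus at least $\gamma>0$. Let the integer $T$ and the real $\Delta$ satisfy*

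$$1\le T\le\frac{c_0m}{\kappa B},\qquad 0<\Delta\le\sigma T.$$

*There is $\bar{\boldsymbol u}\in[0,\sigma n^2]^n$ such that every history with $\boldsymbol u(k_0)=\bar{\boldsymbol u}$ has an admissible continuation with*

$$\mathbb E\,e(k_0+T)\ge\gamma\Delta\,m^{1/p-1}/20.\tag{11}$$

*In this continuation, each signal rises at speed $\sigma$ by a total of at most $\Delta$ and then stays constant.*

*Proof:* Give one side of the cut to Alice and the other to Bob. Assign to each chosen block $I$ a group of $|I|/2$ agents from each side. There are enough agents, since each side has at least $n/4$. Assign the remaining ranks to the remaining agents, one each. In $\bar{\boldsymbol u}$, the agents of $I$ have the value $\sigma n\min I$, and an agent assigned a single rank $j$ has the value $\sigma nj$.

Put $\Delta_I=\gamma\Delta/|g_I|\le\Delta$. For $\alpha,\beta\in\{0,1\}^m$, obtain $\boldsymbol u^{\alpha,\beta}$ from $\bar{\boldsymbol u}$ by raising Alice's agents of $I$ by $\alpha_I\Delta_I$ and Bob's by $\beta_I\Delta_I$. This vector can be reached within $T$ steps. Since $\Delta\le\sigma n$, it lies in $[0,\sigma n^2]^n$, and the agents of $I$ still occupy the ranks in $I$. Therefore

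$$\begin{aligned}
\mathrm{obj}(\boldsymbol u^{\alpha,\beta})-\mathrm{obj}(\bar{\boldsymbol u})&=\sum_I\Delta_I\big[w(I^+)\max\{\alpha_I,\beta_I\}+w(I^-)\min\{\alpha_I,\beta_I\}\big]\\
&=\frac12\sum_I\Delta_I\big[w(I)(\alpha_I+\beta_I)+g_I|\alpha_I-\beta_I|\big].
\end{aligned}$$

Adding the same identity for the complementary words makes the linear terms constant:

$$\mathrm{obj}(\boldsymbol u^{\alpha,\beta})+\mathrm{obj}(\boldsymbol u^{\mathbf 1-\alpha,\mathbf 1-\beta})=K\pm\gamma\Delta\,d_H(\alpha,\beta).\tag{12}$$

Neither the number $K$ nor the sign depends on $(\alpha,\beta)$.

Both players know the history and the shared coins, so both know the entire state of the network at time $k_0$. The later signals on Alice's side depend only on $\alpha$, and those on Bob's side only on $\beta$. The players can thus simulate both continuations in eq. (12) up to time $k_0+T$ by exchanging the messages that cross the cut. This costs at most $4\kappa BT\le4c_0m$ bits.

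Alice substitutes the two final outputs of one of her agents into eq. (12) and solves for $d_H$. If eq. (11) failed for all $(\alpha,\beta)$, her estimate would always have expected error at most $m^{1/p-1}/10$. This is $m/10$ in the deterministic case and $\sqrt m/10$ in the randomized case. Since $m\ge1/c_0$, a sufficiently small $c_0$ contradicts Lemma 1. ■

**Theorem 3:** *Let $\mathcal G$ have a balanced cut of size $\kappa$. For every weight vector $\boldsymbol w$ and every $B\ge1$,*

$$E_{\rm det}\ge c\sigma\Big(D+\frac{N_{1/2}(\boldsymbol w)}{\kappa BL^4}\Big),\qquad E_{\rm ran}\ge c\sigma\Big(D+\frac{N_{2/3}(\boldsymbol w)}{\kappa BL^3}\Big).$$

Combining Theorem 3 with Corollary 1 gives the main result.

**Corollary 2:** *Let $\mathcal G$ have a balanced cut of size $\kappa$, and let $B\ge C_0L$. For every weight vector $\boldsymbol w$,*

$$E_{\rm det}\approx\sigma\Big(D+\frac{N_{1/2}(\boldsymbol w)}B\Big),\qquad E_{\rm ran}\approx\sigma\Big(D+\frac{N_{2/3}(\boldsymbol w)}B\Big),$$

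*in the sense that each left side divided by the corresponding right side lies between $c/(\kappa L^4)$ and $CL$.*

*Proof of Theorem 3:* By Lemma 4 and Proposition 1 iii), it suffices to prove the lower bound $c\sigma\Gamma_p/(\kappa B)$ when $\Gamma_p>0$.

Let $(j,q)$ attain the maximum that defines $\Gamma_p$, and put $\gamma=\gamma_{j,q}$. There are $q$ disjoint dyadic blocks of equal size with $|g_I|\ge\gamma$. Since $|g_I|\le w(I)$, we have $q\gamma\le1$, and so $\Gamma_p=q^{1/p}\gamma\le q$. Select $m=\lfloor q/2\rfloor$ of these blocks with coefficients of the same sign. Their total size is at most $n/2$.

If $m<\kappa B/c_0$, then $\Gamma_p\le C\kappa B$ and Lemma 4 already gives the bound. Otherwise, apply Lemma 5 with

$$T=\Big\lfloor\frac{c_0m}{\kappa B}\Big\rfloor\ge\frac{c_0m}{2\kappa B},\qquad\Delta=\sigma T.$$

It provides a continuation with

$$\mathbb E\,e(k_0+T)\ge c\sigma\frac{\gamma m^{1/p}}{\kappa B}\ge c\sigma\frac{\Gamma_p}{\kappa B}.$$

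Bring the signals back to $\bar{\boldsymbol u}$ and repeat. This produces one admissible signal sequence on which the bound holds infinitely often. ■

## VI. Examples and comparison with the state-of-the-art

### A. Examples

The table lists the asymptotic errors given by Theorem 1 with $b=1$.

| Objective | Deterministic | Randomized |
|---|---|---|
| Average, maximum, median, trimmed mean | $O(\sigma D)$ | $O(\sigma D)$ |
| Gini mean | $O(\sigma(D+\log^2n))$ | $O(\sigma D)$ |
| Mean of $m$ pairwise non-adjacent order statistics | $O(\sigma(D+m))$ | $O(\sigma(D+\sqrt m))$ |
| Arbitrary weights | $O(\sigma n)$ | $O(\sigma(D+\sqrt n))$ |

The objectives in the first row are single block means.

The Gini mean $n^{-2}\sum_{i,i'}\min\{u_i,u_{i'}\}$ has weights $w_j=(2(n-j)+1)/n^2$. Thus $|g_I|=|I|^2/(2n^2)$ and $w(P)\le2|P|/n$. Eq. (2) gives $N_{1/2}=O(L^2)$ and $N_{2/3}=O(1)$.

For the last two rows, the representation by singletons gives $N_p\le m^{1/p-1}$ and $N_p\le n^{1/p-1}$. In the third row, at least $m-1$ dyadic pairs have $|g_I|=1/m$. The proof of Theorem 3 then gives

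$$E_{\rm det}\ge\frac{c\sigma m}{\kappa B},\qquad E_{\rm ran}\ge\frac{c\sigma\sqrt m}{\kappa B}.$$

For example, take the mean of the even-ranked signals on a balanced binary tree, with $B=\lceil C_0L\rceil$. Up to logarithmic factors, its optimal error is $\sigma n$ without randomization and $\sigma\sqrt n$ with it.

Theorem 2 covers the standard deviation, the soft maximum, and the empirical conditional value-at-risk at every level. The even-ranked mean shows that its convexity assumption cannot be dropped.

### B. Tracking error versus convergence time

There are two usual ways to bound a tracking error. One repeats a static computation and pays $\sigma$ times its duration. The other, followed in [1], [5], starts from a linear rate $\mu$ and pays a multiple of $\sigma/(1-\mu)$. For a single block mean, repeated selection [8], [9] is already within logarithmic factors of Theorem 1. For general weights, both methods can be far from optimal.

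Consider the Gini mean on a large balanced binary tree, with $B=\lceil C_0L\rceil$. Apply Lemma 5 to $m=\lfloor n/4\rfloor$ dyadic pairs, with $\gamma=2/n^2$ and $\Delta=\sigma$. The signals change once, by at most $\sigma$, and then remain constant. Every deterministic protocol still has worst-case error at least $c\sigma/n$ after $\Omega(n/\log n)$ steps.

Deterministic exact recomputation therefore takes $\Omega(n/\log n)$ steps. Likewise, any estimate $e(k_0+k)\le n^{O(1)}\sigma\mu^k$ valid after such a change forces

$$\frac1{1-\mu}=\Omega\Big(\frac n{\log^2n}\Big).$$

For deterministic protocols with these messages, both methods thus give a bound almost linear in $n$. Corollary 1 gives $E_{\rm det}=O(\sigma\log^2n)$.

## VII. Conclusions

On networks with a balanced cut of bounded size, the optimal tracking error of every ordered weighted average is determined, up to polylogarithmic factors, by the diameter, the bandwidth and one quasi-norm of the weights. The exponent of the quasi-norm is $1/2$ for deterministic protocols and $2/3$ for randomized ones.

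The upper bounds hold on every connected network, but they rely on a fixed topology, reliable links, a common clock and a spanning tree, and their constants have not been optimized. It remains open to attain them without a tree, to close the logarithmic gaps, and to determine the optimal error on networks whose balanced cuts are all large.
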